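# Nested Fixed Points at the Cost of One Join. Application to Monadic inf-Datalog and the Well-Founded Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract:** Foustoucos and Guessarian [15] evaluate a Monadic inf-Datalog program with $k$ nested blocks of least and greatest fixed points by $O(n^k)$ applications of its rules, on a database with $n$ elements. Parity game algorithms lower the cost to about $n$ times the size of the ground program. We remove this factor $n$ from the worst-case bound for a large class of programs. Fix a program whose rule bodies have fractional edge covers of weight at most $\rho$, where $\rho>2$, and let $m$ be the size of the database. We prove that, on a RAM,

1. all its queries can be evaluated in time $O(m^\rho)$, whatever its number of alternations. This is the bound for a single worst-case optimal join. With at most $r\ge3$ variables per rule, the time is also $O(m+n^r)$;

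2. the same bounds hold for computing the well-founded model of a Monadic Datalog program with negation.

For $1\le\rho\le2$, the factor $n$ drops to $n^{2-\rho}$, up to logarithmic factors. The algorithms do not run in linear space.

## 1 Introduction

The language inf-Datalog [16] allows each recursive predicate to be read as a least or as a greatest fixed point. Its monadic fragment expresses the usual temporal logics. It also goes beyond them, since the body of a rule may be any conjunctive query. Evaluating a program therefore involves two costs: the joins in the bodies, and the iterations required by the nested fixed points.

The second cost is the subject of [15], where one application of the rules counts as one step. For a fixed program on $n$ elements, $O(n)$ steps suffice in the stratified case and $O(n^k)$ steps suffice with $k$ alternating blocks. The first cost is understood too. If a body has a fractional edge cover of weight $\rho$, then it has $O(m^\rho)$ matches in a database of size $m$ [3], and these can be listed in time $O(m^\rho)$ [19].

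For stratified programs the two costs do not multiply. One lists the ground rules once and propagates truth values in linear time [12]. With alternation, the best general method we know of is to solve the resulting parity game by the algorithm of Jurdziński and Lazić [18], which followed the work of Calude et al. [9]. It takes time $n\,m^\rho$, up to logarithmic factors. The well-founded semantics pays the same factor $n$ [6].

We show that for $\rho>2$ the two costs do not multiply in the presence of alternation either: the time is $O(m^\rho)$, and the number of alternations affects only the constant.

The algorithm computes a progress measure [17,18], which places the false atoms at the leaves of a tree. We arrange that each subtree receives atoms concerning at most a prescribed fraction $\varepsilon$ of the database. Inside such a subtree, the ground program can be replaced by $O(\varepsilon^{\rho-1}m^\rho)$ shortened rules, selected without knowing which atoms the subtree will receive. There are roughly $1/\varepsilon$ such subtrees, so the total is a convergent series when $\rho>2$.

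Several ingredients come from earlier work. The tree is a weighted form of the tree coding of [18]. For games on graphs, Chatterjee, Henzinger and Loitzenbauer [10,11] showed that small winning regions can be found in sparse subgraphs. Raising a label because many neighbours have nearby labels is an idea from incremental cycle detection [5]. Shortening rules is a variant of sunflower kernelization for hitting sets (see [7]), which we carry out with the pricing rule of Bar-Yehuda and Even [4]. Our count of the shortened rules adapts the induction of [20].

## 2 Definitions

We refer to [15,16] for inf-Datalog and to [2] for nested fixed points.

**Definition 1** *A Monadic inf-Datalog program is a Datalog program whose IDB predicates have arity at most one and are partitioned into blocks $\Phi_1,\dots,\Phi_k$. Only EDB atoms may be negated. A block is either tagged, and computed as a greatest fixed point, or untagged, and computed as a least fixed point. The fixed points are nested, with $\Phi_1$ innermost and $\Phi_k$ outermost.*

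A database $D$ has domain $\{1,\dots,n\}$, with $n\ge2$. It includes a predicate $Dom$ true of every element, and we regard $Dom(y)$ as present in each rule body for each variable $y$ of the rule. We write $|D|$ for the number of facts of $D$.

A *ground atom* always means a ground IDB atom. There are $O(n)$ of them. An *instance* is a rule together with an assignment of all its variables which makes its EDB literals true.

We use the standard game semantics. At a ground atom $A$, Prover picks an instance with head $A$. Refuter then picks an IDB atom of its body, and the play continues from that atom. A player who cannot move loses. Prover wins an infinite play when the outermost block visited infinitely often is tagged. Then Prover wins from the true atoms, and Refuter has a single positional strategy which wins from all the false atoms [13,2].

**Definition 2** *Let $G$ be a set of EDB predicates containing $Dom$, and let $\rho\ge1$. A cover of a rule gives a weight $w_e\ge0$ to each positive body atom $e$ with predicate in $G$, so that $\sum_{e\ni y}w_e\ge1$ for every variable $y$ of the rule. A program is $\rho$-covered if each of its rules has a cover with $\sum_e w_e\le\rho$. We denote by $m$ the number of facts of $D$ with predicate in $G$.*

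Thus $m\ge n$. The main case is that $G$ contains all EDB predicates, so that $m=|D|$.

**Example 3** Let $C(x,y_1,\dots,y_4)$ abbreviate the ten edge atoms saying that these five vertices form a clique. Consider the following program, with $\theta$ innermost and $\overline\varphi$ tagged:
$$\begin{aligned}
\overline\varphi(x)&\leftarrow\theta(x)\\
\theta(x)&\leftarrow C(x,y_1,\dots,y_4),\ \theta(y_1),\dots,\theta(y_4)\\
\theta(x)&\leftarrow p(x),\ C(x,y_1,\dots,y_4),\ \overline\varphi(y_1),\dots,\overline\varphi(y_4).
\end{aligned}$$
It expresses a fairness property. One player repeatedly chooses a clique through the current vertex, the opponent moves to another vertex of that clique, and the first player can force infinitely many visits to $p$.

Weight $1/4$ on each edge atom, and weight $1$ on $Dom(x)$ in the first rule, show that the program is $5/2$-covered. The algorithm of [15] computes $O(n^2)$ joins, and that of [18] takes time about $n\,m^{5/2}$. Ours takes time $O(m^{5/2})$.

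Throughout, the program is fixed and the constants in $O(\cdot)$ depend on it. We work on a unit-cost RAM with words of $O(\log n)$ bits. Tables indexed by tuples of bounded length are created and accessed in constant time by lazy initialization [1, Exercise 2.12]. This uses a polynomial address space. With hashing instead, our time bounds hold in expectation and also bound the space.

By [19], a join of relations of size at most $m$ which has a cover of weight at most $\rho$ can be listed in time $O(m^\rho)$. The remaining EDB literals are checked by table lookup. Hence a $\rho$-covered program has $O(m^\rho)$ instances, and we can list them in time $O(|D|+m^\rho)$.

## 3 Complexity of Monadic inf-Datalog

**Theorem 4** *Let $P$ be a fixed $\rho$-covered Monadic inf-Datalog program with $h$ tagged blocks. All queries defined by $P$ on a database $D$ can be evaluated deterministically in time $O(|D|)$ plus*
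$$\begin{cases}
O(m^\rho)&\text{if }\rho>2,\\
O(m^2\log^{h+1}n)&\text{if }\rho=2,\\
O(m^\rho\,n^{2-\rho}\log^{h}n)&\text{if }1\le\rho<2.
\end{cases}$$

We first show how to shorten rules. We then describe the tree, and finally give the algorithm.

### 3.1 Kernels

Let $\deg(a)\ge1$ be the number of facts with predicate in $G$ in which the element $a$ occurs. The *weight* of $a$ is
$$\omega(a)=\lceil n\deg(a)/m\rceil .$$
A ground atom $\varphi(a)$ has weight $\omega(a)$, and a nullary atom has weight $1$. The weight of a set is the sum of the weights of its members. Since $\sum_a\deg(a)=O(m)$, the total weight $\Omega$ of the ground atoms is $O(n)$. We put $p=\lceil\log_2\Omega\rceil$, and we let $r\ge1$ bound the number of variables in a rule.

An *item* is obtained from an instance by restricting its assignment to a set of variables which includes the head variable, if there is one. It has the same head as the instance. Its *literals* are the IDB literals of the body whose variables are all assigned, taken after substitution. An item is thus a ground rule with a possibly shortened body.

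We write $b\subseteq c$ if $b$ and $c$ are items of the same rule and $b$ is a restriction of $c$. They then have the same head, and the literals of $b$ are literals of $c$. Let $\operatorname{new}(c,b)$ be the set of values that $c$ gives to the variables left unassigned by $b$. Because the program is monadic, we have:

$(*)$ *every literal of $c$ is a literal of $b$ or has its argument in $\operatorname{new}(c,b)$.*

A *kernel of capacity* $q\ge1$ consists of a set $K$ of items, initially empty, and of counters $\operatorname{total}(b)$ and $\operatorname{paid}(b,a)$, initially zero. Items are submitted to it one at a time, by calling the following procedure.

> **Offer**$(c)$
>
> 1. If $K$ contains some $b\subseteq c$, stop.
> 2. For every item $b\subsetneq c$, let $\delta$ be the minimum of $\omega(a)-\operatorname{paid}(b,a)$ over $a\in\operatorname{new}(c,b)$. Add $\delta$ to $\operatorname{total}(b)$, and to $\operatorname{paid}(b,a)$ for each $a\in\operatorname{new}(c,b)$.
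> 3. If $\operatorname{total}(b)>q$ for some $b\subsetneq c$, choose one such $b$ and call Offer$(b)$. Otherwise insert $c$ into $K$.

The word *submitted* refers only to calls made from outside the procedure. Each submission takes constant time, and nothing is ever deleted from $K$.

**Lemma 5** *After any sequence of submissions to a kernel of capacity $q$:*

1. *every submitted item $c$ has a restriction $b\subseteq c$ in $K$;*
2. *for every $b\in K$ and every set $U$ of elements with $\omega(U)\le q$, some submitted item $c\supseteq b$ satisfies $\operatorname{new}(c,b)\cap U=\emptyset$;*
3. *$|K|=O\big(m^\rho(q/n)^{\rho-1}\big)$.*

*Proof.* Part 1 is immediate from the procedure.

For part 2, fix $U$. We prove the property for every argument $b$ of Offer, by induction on the order in which the calls start. If $b$ is submitted, take $c=b$.

Otherwise $\operatorname{total}(b)>q$. This total is a sum of amounts $\delta$, each contributed by an earlier call with some argument $c'\supsetneq b$. We always have $\operatorname{paid}(b,a)\le\omega(a)$. If $U$ met $\operatorname{new}(c',b)$ for all these $c'$, we would get
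$$\operatorname{total}(b)\le\sum_{a\in U}\operatorname{paid}(b,a)\le\omega(U)\le q .$$
So $\operatorname{new}(c',b)$ avoids $U$ for one of them. By induction, $\operatorname{new}(c,c')$ avoids $U$ for some submitted $c\supseteq c'$. Then $\operatorname{new}(c,b)=\operatorname{new}(c,c')\cup\operatorname{new}(c',b)$ avoids $U$.

We turn to part 3. For an item $b$, consider the last moment at which a proper extension of $b$ was inserted into $K$. Let $H(b)$ be the set of elements $a$ with $\operatorname{paid}(b,a)=\omega(a)$ at that moment, and let $H(b)=\emptyset$ if there is no such moment. At an insertion of this kind $\operatorname{total}(b)\le q$, and we always have $\sum_a\operatorname{paid}(b,a)\le r\cdot\operatorname{total}(b)$. Hence $\omega(H(b))\le rq$, and
$$\sum_{a\in H(b)}\deg(a)\le Q,\qquad\text{where }Q=rqm/n\ge1. \tag{1}$$

After step 2 of Offer$(c)$, some element of $\operatorname{new}(c,b)$ is fully paid, and it remains so. Therefore every $c\in K$ with $c\supsetneq b$ gives a value in $H(b)$ to some variable unassigned by $b$. Let $N(b)$ be the number of $c\in K$ with $c\supseteq b$. Then
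$$N(b)\le1+\sum_{y\text{ unassigned}}\ \sum_{a\in H(b)}N(b[y\mapsto a]). \tag{2}$$
Here and below we sum only over those $a$ for which $b[y\mapsto a]$ is an item.

Fix a cover of the rule with weight at most $\rho$, and let $e$ range over its atoms of positive weight. Let $R_e(b)$ be the number of facts which match $e$ consistently with $b$. Put
$$\beta_e(b)=\min(R_e(b),Q),\qquad \pi(b)=\prod_e\beta_e(b)^{w_e}.$$
An item extends to an instance, so $\pi(b)\ge1$.

Let $y$ be a variable unassigned by $b$. If $y$ does not occur in $e$, then $\beta_e(b[y\mapsto a])=\beta_e(b)$. If it does, then (1) gives
$$\sum_{a\in H(b)}\beta_e(b[y\mapsto a])\le\sum_{a\in H(b)}R_e(b[y\mapsto a])\le\min(R_e(b),Q)=\beta_e(b).$$
Hölder's inequality states that $\sum_a\prod_e t_{e,a}^{w_e}\le\prod_e(\sum_a t_{e,a})^{w_e}$ for nonnegative $t_{e,a}$, whenever the positive exponents $w_e$ sum to at least $1$. Applying it to the atoms containing $y$, we get
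$$\sum_{a\in H(b)}\pi(b[y\mapsto a])\le\pi(b). \tag{3}$$
By (2), (3) and induction on the number $j$ of unassigned variables, $N(b)\le C_j\,\pi(b)$, where $C_0=1$ and $C_j=1+jC_{j-1}$.

It remains to sum over the minimal items of the rule. Suppose that the head variable is $x$, and put $u=\sum_{e\ni x}w_e\ge1$. The item $b_a$ which only assigns $a$ to $x$ satisfies
$$\pi(b_a)\le\min(\deg(a),Q)^u\,Q^{\rho-u}\le\deg(a)\,Q^{\rho-1}.$$
These bounds sum to $O(mQ^{\rho-1})$. If the head has no variable, the only minimal item is the empty assignment, and for it $\pi\le\min(m,Q)^\rho\le mQ^{\rho-1}$. Summing over the rules and substituting the value of $Q$ proves part 3. ∎

**Example 6** Take the rule $\varphi(x)\leftarrow R(x,y,z),\psi(y),\psi(z)$, with all weights equal to $1$ and $q=2$. Submit the instances $(1,2,3)$, $(1,2,4)$ and $(1,2,5)$. The first two are inserted. The third raises the total of the item $x\mapsto1,\ y\mapsto2$ to $3$, so the shortened rule $\varphi(1)\leftarrow\psi(2)$ is inserted in its place. All later instances $(1,2,z)$ are discarded.

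### 3.2 Labellings

For $j,i\ge0$ we define an ordered tree $T(j,i)$, whose root has *capacity* $2^j$. If $i=0$, the tree is a single leaf. If $i\ge1$, the root has a *middle* subtree $T(j,i-1)$. When moreover $j\ge1$, it also has two *side* subtrees $T(j-1,i)$, one on the left and one on the right.

For $0\le s\le i$, the leaves are partitioned into intervals called *$s$-segments*. The only $0$-segment is the set of all leaves. For $s\ge1$, the $s$-segments are the $s$-segments of the side subtrees and the $(s-1)$-segments of the middle subtree. Each partition refines the preceding one. Segments are ordered from left to right.

**Lemma 7** *Let $Z$ be a set with positive integer weights of total at most $2^j$, and let $\sigma:Z\to\mathbb N^i$. There is a map $\lambda$ from $Z$ to the leaves of $T(j,i)$ such that:*

1. *for all $z,z'\in Z$ and $s\le i$, the $s$-segments of $\lambda(z)$ and $\lambda(z')$ compare as the first $s$ components of $\sigma(z)$ and $\sigma(z')$ do lexicographically;*
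2. *the weight mapped to the leaves below any node is at most the capacity of that node.*

*Proof.* By induction on $j+i$. The cases $i=0$ and $Z=\emptyset$ are trivial. Otherwise, take a weighted median $t$ of the first components. Split $Z$ into $Z_<$, $Z_=$ and $Z_>$ by comparing first components with $t$. Both $Z_<$ and $Z_>$ have weight at most $2^{j-1}$, so they are empty when $j=0$. Map them by induction into the left and right subtrees. Map $Z_=$ into the middle subtree, after deleting the first component of $\sigma$. Both properties follow from the definitions. ∎

Number the leaves of $T(p,h)$ from $1$ to $L$, from left to right. A node $v$ has capacity $q_v$, and the leaves below it form an interval $[\operatorname{lo}(v),\operatorname{hi}(v)]$.

Number the tagged blocks from $1$ to $h$, starting with the outermost. For a ground atom $A$ whose predicate is in $\Phi_j$, let $s(A)$ be the number of tagged blocks among $\Phi_j,\dots,\Phi_k$. If the $s(A)$-segment containing the leaf $\ell$ is $[\ell_1,\ell_2]$, put
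$$\operatorname{next}_A(\ell)=\begin{cases}\ell_1&\text{if }A\text{ is untagged},\\ \ell_2+1&\text{if }A\text{ is tagged}.\end{cases}$$
Put also $\operatorname{next}_A(L+1)=L+1$. The function $\operatorname{next}_A$ is nondecreasing.

A *labelling* $\lambda$ maps the ground atoms to $\{1,\dots,L+1\}$. For an item $c$, let $\lambda(c)$ be the least label of its literals, or $L+1$ if it has none. The labelling is *valid* if
$$\lambda(A)\ge\operatorname{next}_A(\lambda(c))\quad\text{for every instance }c\text{ with head }A.$$
The next lemma is the progress measure characterization of [13,17], with capacities added.

**Lemma 8**

1. *If $\lambda$ is valid and $\lambda(A)\le L$, then $A$ is false.*
2. *There is a valid labelling $\lambda^*$ with $\lambda^*(A)\le L$ for all false $A$, such that for every node $v$ the atoms with label in $[\operatorname{lo}(v),\operatorname{hi}(v)]$ have total weight at most $q_v$.*

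*Proof.* 1. Starting from $A$, let Refuter always pick a body atom of least label. By validity he can always move, and the labels stay at most $L$. A move from an atom $B$ does not increase the $s(B)$-segment of the label, and decreases it if $B$ is tagged.

Suppose that the outermost block visited infinitely often is the tagged block number $s$. From some point on, all atoms $B$ of the play have $s(B)\ge s$. The $s$-segment then never increases and decreases infinitely often, which is impossible. So Refuter wins.

2. Fix a positional strategy with which Refuter wins from all false atoms. For each instance with a false head $A$, draw an edge from $A$ to the false atom that the strategy picks. On every closed walk of this graph, the outermost block is untagged.

For $1\le s\le h$, consider the walks from $A$ which visit no block further out than the tagged block number $s$. Let $\sigma_s(A)$ be the largest number of visits to that tagged block on such a walk, or $0$ if there is no such walk. It is finite, since such a walk cannot visit an atom of that block twice.

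For an edge $A\to B$ and $s\le s(A)$, we have $\sigma_s(A)\ge\sigma_s(B)$. The inequality is strict when $A$ is tagged and $s=s(A)$.

Apply Lemma 7 to the false atoms and to $\sigma=(\sigma_1,\dots,\sigma_h)$, and give the true atoms the label $L+1$. The resulting labelling $\lambda^*$ respects the capacities. If the strategy picks $B$ in an instance $c$ with false head $A$, then
$$\lambda^*(A)\ge\operatorname{next}_A(\lambda^*(B))\ge\operatorname{next}_A(\lambda^*(c)).$$
For true heads the required inequality is trivial. So $\lambda^*$ is valid. ∎

### 3.3 The algorithm

Add a new root with two children: the root of $T(p,h)$, and a new leaf numbered $L+1$. The interval of the new root is $[1,L+1]$. Each internal node $v$ holds a set $K_v$ of items. At the new root this is the set of all instances. At every other internal node it is a kernel of capacity $q_v$, initially empty.

> **Algorithm 1**
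>
> Set $\lambda(A)=1$ for every ground atom $A$.
>
> While there are an internal node $v$, a child $v'$ of $v$ and an item $c\in K_v$ such that $\lambda(c)\ge\operatorname{lo}(v')$ and the pair $(c,v')$ has not been treated, treat this pair:
>
> - if $v'$ is internal, submit $c$ to $K_{v'}$;
> - if $v'$ is the leaf $\ell$ and $A$ is the head of $c$, set $\lambda(A):=\max(\lambda(A),\operatorname{next}_A(\ell))$.
>
> Output the atoms with label $L+1$.

*Proof of Theorem 4.* The algorithm terminates, because each pair is treated at most once.

*The final labelling is valid.* Let $c$ be an instance with head $A$, and let $\ell$ be the final value of $\lambda(c)$. We follow the path from the new root to the leaf $\ell$. Suppose that a node $v$ on this path holds an item $b\subseteq c$, as the new root does, and let $v'$ be the next node. Then $\lambda(b)\ge\ell\ge\operatorname{lo}(v')$, so the pair $(b,v')$ has been treated. If $v'$ is internal, it holds a restriction of $b$ by Lemma 5(1). If $v'$ is the leaf, then $\lambda(A)\ge\operatorname{next}_A(\ell)$, as required.

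*The labelling never exceeds $\lambda^*$.* Take $\lambda^*$ from Lemma 8. We show that two invariants hold throughout:

(a) $\lambda\le\lambda^*$;

(b) for every $b\in K_v$, some instance $d$ with the same head satisfies $\lambda^*(d)\ge\min(\lambda^*(b),\operatorname{hi}(v))$.

Both hold initially. By (a), every pair $(c,v')$ that is treated satisfies $\lambda^*(c)\ge\operatorname{lo}(v')$.

Suppose that a pair $(c,v')$ is treated, where $v'$ is the leaf $\ell$ and $c$ has head $A$. By (b), some instance $d$ with head $A$ has $\lambda^*(d)\ge\ell$. Since $\lambda^*$ is valid, $\lambda^*(A)\ge\operatorname{next}_A(\ell)$. So (a) is preserved.

Suppose next that an item $b$ is inserted into $K_{v'}$, and let $v$ be the parent of $v'$. Let $U$ be the set of arguments of the ground atoms whose $\lambda^*$-label lies in $[\operatorname{lo}(v'),\operatorname{hi}(v')]$. Then $\omega(U)\le q_{v'}$. By Lemma 5(2), some item $c\supseteq b$ submitted to $K_{v'}$ has $\operatorname{new}(c,b)\cap U=\emptyset$.

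All literals of $c$ have $\lambda^*$-label at least $\operatorname{lo}(v')$. By $(*)$, those which are not literals of $b$ have their argument outside $U$, so their $\lambda^*$-label exceeds $\operatorname{hi}(v')$. Hence
$$\min(\lambda^*(c),\operatorname{hi}(v'))=\min(\lambda^*(b),\operatorname{hi}(v')).$$
Since $c\in K_v$ and $\operatorname{hi}(v)\ge\operatorname{hi}(v')$, the instance $d$ given by (b) for $c$ also serves for $b$. So (b) is preserved.

By (a), every false atom ends with a label at most $L$. By Lemma 8(1), every true atom ends with the label $L+1$. The output is therefore correct.

*Running time.* When an item $c$ enters $K_v$, we create the pairs $(c,v')$ for the at most three children $v'$ of $v$. Each pair has a counter of the literals $B$ of $c$ with $\lambda(B)<\operatorname{lo}(v')$. For each such $B$, the pair is put on a waiting list indexed by $(B,\operatorname{lo}(v'))$.

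When $\lambda(B)$ rises from $\ell$ to $\ell'$, we scan the lists $(B,\ell+1),\dots,(B,\ell')$ and decrement the counters found there. A pair whose counter is zero joins a queue of pairs to be treated. The tree and the functions $\operatorname{next}_A$ are tabulated beforehand.

The work is thus constant for each item of each $K_v$, plus $O(n)$ for each node. Since $m^\rho(q_v/n)^{\rho-1}\ge n$, Lemma 5(3) bounds the time by
$$O\Big(|D|+m^\rho+m^\rho\sum_{v\in T(p,h)}(q_v/n)^{\rho-1}\Big).$$

A node of $T(p,h)$ reached through $t$ side edges and $i$ middle edges has capacity $2^{p-t}=O(n2^{-t})$. There are at most $2^t\binom{t+i}{i}$ such nodes. With $z=2^{2-\rho}$, the sum over $v$ is therefore at most a constant times
$$\sum_{i=0}^{h}\sum_{t=0}^{p}\binom{t+i}{i}z^t. \tag{4}$$
If $\rho>2$, then $z<1$ and (4) is at most $(h+1)(1-z)^{-(h+1)}$, which does not depend on the database. If $\rho=2$, it is $O(\log^{h+1}n)$. If $\rho<2$, it is $O(n^{2-\rho}\log^h n)$. ∎

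The bound for $\rho>2$ is optimal in the sense in which the join algorithm of [19] is. A constant-free conjunction of positive atoms whose least cover weight is $\rho$ has order $m^\rho$ matches on arbitrarily large databases [3]. On those databases, Algorithm 1 costs only a constant times as much as listing the matches once.

**Corollary 9** *A fixed Monadic inf-Datalog program with at most $r$ variables per rule, where $r\ge3$, can be evaluated in time $O(|D|+n^r)$.*

*Proof.* Take $G=\{Dom\}$ and give weight $1$ to each atom $Dom(y)$. Then $m=n$ and the program is $r$-covered. ∎

## 4 Applications

We first consider temporal logic. A *pattern* is a conjunction $C(x,y_1,\dots,y_s)$ of transition atoms. The formula $\langle C\rangle(f_1,\dots,f_s)$ holds at a state $a$ if there are states $b_i$ satisfying $f_i$ such that $C(a,b_1,\dots,b_s)$ holds. We add these modalities to the Modal $\mu$-calculus, with negation applied only to propositions.

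**Corollary 10** *Fix a formula of this logic, of any alternation depth, whose patterns have covers of weight at most $\rho$, where $\rho>2$. It can be model checked on a Kripke structure $M$ in time $O(|M|^\rho)$.*

*Proof.* Use one IDB for each subformula, restricted to the states by an EDB predicate. The fixed point subformulas give the blocks, in their order of nesting. All other IDBs form an innermost untagged block. Every connective except $\Box$ translates directly into $\rho$-covered rules.

For $\Box f$, add to the database a linked list of the successors of each state. This takes $O(|M|)$ new elements and facts. Then use the following rules, each of which has a cover of weight $1$:
$$\varphi_{\Box f}(x)\leftarrow First(x,t),\psi(t)\qquad \psi(t)\leftarrow Nil(t)\qquad \psi(t)\leftarrow Cell(t,y,t'),\varphi_f(y),\psi(t').$$
Theorem 4 applies. ∎

We now allow negated IDB atoms in rule bodies, drop the blocks, and use the well-founded semantics [22]. Instances, covers, items and kernels are defined as before. Property $(*)$ and Lemma 5 are unchanged.

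Let $J$ be a partial truth assignment to the ground atoms. An item is *blocked* if one of its literals is false in $J$. A set $Y$ of ground atoms is *unfounded* if every instance with head in $Y$ is blocked or has a positive literal in $Y$.

Consider the operator which makes true the heads of the instances whose literals are all true in $J$, and makes false the greatest unfounded set. It is monotone, and the *well-founded model* is its least fixed point.

**Theorem 11** *The well-founded model of a fixed $\rho$-covered Monadic Datalog program with negation can be computed in time $O(|D|+m^\rho)$ if $\rho>2$, and in time $O(|D|+m^\rho n^{2-\rho}\log n)$ if $1\le\rho\le2$. With at most $r\ge3$ variables per rule, it can be computed in time $O(|D|+n^r)$.*

*Proof.* We follow the hierarchical scheme of [10], with kernels in place of sparse subgraphs. We maintain $J$, initially empty, and the total weight $\tau\le\Omega$ of the atoms that it decides.

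Let $K_{p+1}$ be the set of all instances. For $0\le j\le p$, to *build* $K_j$ is to submit the unblocked items of $K_{j+1}$ to a fresh kernel of capacity $2^{j+1}$.

Call a set $Y$ of undecided atoms *$j$-unfounded* if every item of $K_j$ with head in $Y$ is blocked or has a positive literal in $Y$. To find the greatest such set, take the unblocked items of $K_j$ with undecided heads, and keep only their undecided positive literals. The answer is the set of undecided atoms which these Horn rules do not derive. It is computed in time $O(|K_j|+n)$ [12].

> **Algorithm 2** Repeat the following round.
>
> 1. As long as some instance has an undecided head and only true literals, make its head true.
> 2. For $j=p,\dots,0$, build $K_j$ if this is the first round or if $\lfloor\tau/2^j\rfloor$ has changed since step 2 of the previous round.
> 3. For $j=0,\dots,p$, compute the greatest $j$-unfounded set. At the first $j$ for which it is nonempty, make its atoms false and end the round. If it is empty for all $j$, output $J$ and stop.

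Whenever $K_{j+1}$ is rebuilt, $K_j$ is rebuilt after it. During step 3, the atoms decided since $K_j$ was last built have weight less than $2^j$. We claim that during step 3:

(a) every $j$-unfounded set is $(j+1)$-unfounded;

(b) every $(j+1)$-unfounded set $Y$ with $\omega(Y)\le2^j$ is $j$-unfounded.

For (a), an item of $K_{j+1}$ was either already blocked when $K_j$ was built, or has a restriction in $K_j$ by Lemma 5(1). In the second case it has the same head as this restriction and contains its literals.

For (b), let $U$ be the set of arguments of the atoms which are in $Y$ or were decided since $K_j$ was built. Then $\omega(U)\le2^{j+1}$. Let $b\in K_j$ have its head in $Y$. Lemma 5(2) gives an item $c\supseteq b$ of $K_{j+1}$, unblocked when $K_j$ was built, with $\operatorname{new}(c,b)\cap U=\emptyset$. Since $Y$ is $(j+1)$-unfounded, $c$ has a literal which has since become false, or a positive literal in $Y$. This literal is nullary or has its argument in $U$. By $(*)$ it is a literal of $b$, which proves (b).

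*Correctness.* By (a), only unfounded sets are made false. By monotonicity, $J$ thus stays below the well-founded model.

When the algorithm stops, step 1 can add nothing. By (b) with $j=p$, there is no nonempty unfounded set of undecided atoms. The greatest unfounded set contains no true atom, because $J$ is below the well-founded model. It remains unfounded when its false atoms are removed, so it consists of false atoms only. The operator therefore adds nothing to $J$, and $J$ is the well-founded model.

*Running time.* With one counter per instance, step 1 takes time $O(m^\rho)$ over all rounds. The kernel $K_j$ is built at most $1+\Omega/2^j$ times, each time at cost $O(|K_{j+1}|+1)$.

Suppose that step 3 first finds a nonempty set at a level $j\ge1$. By (b), this set has weight greater than $2^{j-1}$, since otherwise level $j-1$ would have succeeded. Each atom is decided at most once, so each level $j\ge0$ is examined in at most $1+\Omega/2^{j-1}$ rounds.

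By Lemma 5(3), steps 2 and 3 take total time
$$O\Big(\sum_{j=0}^{p}\frac{n}{2^j}\;m^\rho\Big(\frac{2^j}{n}\Big)^{\rho-1}\Big)=O\Big(m^\rho\sum_{j=0}^{p}\Big(\frac{2^j}{n}\Big)^{\rho-2}\Big).$$
The last sum is $O(1)$ for $\rho>2$, and $O(n^{2-\rho}\log n)$ otherwise. The bound for $r$ variables follows as in Corollary 9. ∎

## 5 Conclusion

For fixed $\rho$-covered monadic programs with $\rho>2$, both nested fixed points and well-founded negation can be evaluated within the bound $O(m^\rho)$ for one join.

By comparison, the iterative algorithms of [15] and [8] apply the rules $O(n^k)$ and $n^{k/2+O(1)}$ times. An algorithm which treats the rules as an arbitrary monotone black box needs at least of the order of $n^2/\log n$ applications, already for one alternation [21]. The bounds of [10,11] for games with two and three priorities are at least quadratic in the number of game positions, which here include the instances. The recent polynomial-time solution of parity games through contraction maps (see [14]) handles unbounded alternation, but with a much larger exponent than [18] has for fixed $k$.

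Three questions remain open. The first concerns $\rho<2$. Büchi games on graphs of out-degree two are defined by a $1$-covered program, so extending the bound $O(m^\rho)$ to some $\rho<2$ would solve them in truly subquadratic time. We know of no such algorithm, and at $\rho=1$ Theorem 4 does not improve the polynomial factor in the bound of [18].

The second concerns bodies with tree decompositions of small width. These have groundings smaller than $m^\rho$ [23], and applying [18] to such a grounding may be faster than Algorithm 1. We do not know whether the factor $n$ can be removed there too.

Finally, our algorithms store the ground program. We do not know whether their time can be combined with the linear space of [15].
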